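\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{\mathcal{S}}

\title{Ordered Sample-Based Solving of\\ Linear Real Arithmetic is Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove a doubly exponential lower bound for \emph{sample-based} SMT methods, which process the real variables in a fixed order and explain conflicts by \emph{Fourier-Motzkin} steps. We construct unsatisfiable 2-CNF formulas of \emph{linear real arithmetic} with $N$ ordered variables and $O(N)$ clauses on which every run has $2^{2^{\Omega(\sqrt N)}}$ conflicts, although the satisfiability problem is in NP. The bound holds for all choices of sample values, for all restart and learning policies, and with unlimited propositional reasoning about the current variable. For the shadow rule of GDPLL, a variant of the formulas is hard under every variable order. On bounded conjunctions, in contrast, sampling at midpoints gives a singly exponential bound.
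\end{abstract}

\section{Introduction}

Satisfiability of quantifier-free \emph{linear real arithmetic (LRA)} formulas is in NP, but the oldest tool for it, \emph{Fourier-Motzkin (FM) elimination}, can produce doubly exponentially many constraints. There are two ways to avoid computing all of them. The first is case splitting. \emph{Virtual substitution} \cite{LW93} and the \emph{FMplex} method of Nalbach, Promies, \'Abrah\'am and Kobialka \cite{FMplex} distinguish which bound on a variable is the tightest, and they are singly exponential. The second is to compute FM combinations on demand. \emph{Sample-based methods} assign values to the variables one after another and combine constraints only to explain why the current sample cannot be extended. They include conflict resolution \cite{KTV09} for conjunctions, and GDPLL \cite{MKS09} and NLSAT \cite{JM12} for formulas in conjunctive normal form (CNF).

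Nalbach et al.\ \cite[Section~5.3]{FMplex} suggest that conflict resolution might explore the same regions as FMplex, and they note that other sample-based methods have the advantage of accepting arbitrary CNFs. This raises the question whether sampling also removes one exponential. The usual termination argument, that only finitely many FM combinations exist \cite{MJ13,Mon16}, gives a doubly exponential upper bound. To our knowledge, no lower bound beyond a single exponential was known.

We show that on CNFs the second exponential is unavoidable, even for a solver that makes all its choices optimally. Our contributions are the following:
\begin{itemize}
\item A proof system, \emph{ordered refutations}, which contains the runs of conflict resolution, GDPLL and NLSAT with FM explanations under a static variable order.
\item Unsatisfiable formulas with $O(n^2)$ ordered variables and $O(n^2)$ binary clauses whose ordered refutations all have length at least $2^{2^n-1}$ (Theorem~\ref{thm:main}). Enumerating their Boolean cases and calling FMplex on each takes $2^{O(n^2\log n)}$ steps.
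\item Formulas of polynomial size which give the same bound for GDPLL under \emph{every} variable order (Theorem~\ref{thm:orders}).
\item A singly exponential upper bound for conflict resolution with midpoint samples (Theorem~\ref{thm:conj}). Thus the analogy with FMplex is justified for conjunctions and fails for CNFs.
\end{itemize}
Section~\ref{sec:prelim} defines the proof system and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:variants} treats other variable orders and conjunctions. We discuss earlier work and the scope of the results in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$ and consider $N$ real variables with a total order $\prec$. A solver assigns the smallest variable first, so the greatest variable is the first to be eliminated.

\paragraph{Terms and Clauses}
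A \emph{form} is a rational linear combination of variables. A \emph{term} $f$ is the sum of a form $\bar f$, its \emph{linear part}, and a rational constant. A \emph{literal} is a constraint $f\ge0$ or $f>0$, where positive multiples of $f$ give the same literal. The negation of $f\ge0$ is $-f>0$. A \emph{clause} is a finite set of literals, read as their disjunction; false constant literals are omitted.

The \emph{main variable} of a term or clause is the greatest variable occurring in it. The \emph{head} of a clause consists of the literals containing its main variable, and the \emph{tail} consists of the others. When reasoning \emph{propositionally}, we regard a literal and its negation as a Boolean variable and its complement.

\paragraph{Heights}
Every nonzero form has a multiple with coprime integer coefficients. The largest absolute value of these coefficients is its \emph{height}. If $g$ and $h$ are integer forms in which $v$ has the coefficients $g_v\neq0$ and $h_v$, then every linear combination of $g$ and $h$ without $v$ is a multiple of $g_vh-h_vg$. This gives the following bound.

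\begin{lemma}\label{lem:height}
Let $g,h$ be forms of heights $H,H'$ and let $g$ contain $v$. Then every nonzero linear combination of $g$ and $h$ without $v$ has height at most $2HH'$.\qed
\end{lemma}

\subsection{Ordered Refutations}

\begin{definition}[FM Lemmas and Basis]
Let $\lambda,\mu$ be literals whose terms $f,g$ have the same main variable $v$, with coefficients $1$ and $-1$. Their \emph{resolvent} $\lambda\oplus\mu$ is $f+g\ge0$ if both are weak, and $f+g>0$ otherwise. The valid clause $\neg\lambda\vee\neg\mu\vee(\lambda\oplus\mu)$ is an \emph{FM lemma} for $f$ and $g$.

The \emph{basis} of a CNF $\Phi$ is the smallest set of terms that contains the terms of $\Phi$, is closed under multiplication by nonzero rationals, and contains $f+g$ whenever it contains such $f$ and $g$.
\end{definition}

The basis is closed under negation, so FM lemmas can also compare two lower bounds or two upper bounds, as the restricted projections of FMplex do.

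\begin{definition}[Ordered Refutation]
Let $\Gamma$ be a finite set of clauses with main variable $v$. Let $E$ be a clause whose literals all contain $v$ and which follows propositionally from the heads of the clauses in $\Gamma$. An \emph{ordered inference} for $v$ with premises $\Gamma$ concludes the union of $E$ and the tails of all clauses in $\Gamma$. It is an \emph{elimination step} if $E$ is empty, that is, if the heads are propositionally unsatisfiable.

An \emph{ordered refutation} of $\Phi$ is a sequence of ordered inferences ending in the empty clause, in which every premise is a clause of $\Phi$, an FM lemma for two terms of the basis of $\Phi$, or an earlier conclusion. Its \emph{length} is the number of its elimination steps.
\end{definition}

Ordered inferences are sound over $\R$. The length charges nothing for FM lemmas or for the propositional reasoning inside a step.

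\begin{lemma}\label{lem:contract}
Every ordered refutation can be turned into one of the same length that consists of elimination steps only.
\end{lemma}
\begin{proof}
Suppose that a premise of an elimination step was concluded by an inference with $E\neq\emptyset$. That inference is for the same variable. Replacing the premise by the premises of that inference keeps the heads unsatisfiable and preserves the union of the tails. We repeat this as long as possible and then discard the inferences with $E\neq\emptyset$.
\end{proof}

\paragraph{GDPLL and Conflict Resolution}
With a static order, GDPLL \cite{MKS09} learns clauses by the \emph{shadow rule}. Let $C,D$ have the same main variable $v$. Let $C^+\neq\emptyset$ consist of the literals of $C$ in which $v$ has a positive coefficient, and $D^-\neq\emptyset$ of the literals of $D$ in which it has a negative one. The rule concludes
\[
(C\setminus C^+)\ \cup\ (D\setminus D^-)\ \cup\ \{\lambda\oplus\mu\mid\lambda\in C^+,\ \mu\in D^-\}.
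\]
This is an ordered inference from $C$, $D$ and the FM lemmas of all these pairs. Conflict resolution \cite{KTV09} is the special case of unit clauses.

\paragraph{NLSAT}
NLSAT \cite{JM12} works on the clauses whose main variable is the first unassigned variable. It decides and propagates the literals of their heads, and it analyses conflicts by resolution in reverse chronological order. Hence each pivot contains the main variable of both premises, and each resolution step is an ordered inference. With FM lemmas as explanations, a run on an unsatisfiable formula therefore yields an ordered refutation.

\medskip
In all three methods, the analysis of one conflict performs at most $N$ elimination steps. Sample values, Boolean decisions, restarts and the deletion of learned clauses only influence which ordered refutation is found.

\begin{example}\label{ex:pencil}
Let $x_1\prec x_2$ and $h_j=x_2-jx_1$ for $j\in[K]$. Consider the $2^K$ clauses that contain, for each $j$, either $h_j\ge0$ or $h_j<0$. One elimination step derives the empty clause from all of them, without noticing that the lines $h_j=0$ cross at $x_1=0$. For a sample $x_1>0$, already $K+1$ of the clauses exclude all values of $x_2$. Showing this needs the FM lemmas $h_{j+1}<0\vee h_j\ge0\vee x_1<0$, and the conclusion is then only $x_1<0$.
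\end{example}

\section{A Doubly Exponential Lower Bound}\label{sec:lower}

In Example~\ref{ex:pencil}, a solver either uses $2^K$ clauses or passes the projection of the crossing on to the next variable. We create this situation with an exponential $K$, so that the first option is doubly exponential. The constraints passed on will again cross in groups of $K$, and their heights will roughly square with every variable.

Fix $n\ge2$ and let $Q=2^n$ and $B=12n^2$. Let $\ell_1,\dots,\ell_B$ enumerate the forms $2^sx_j$ with $0\le s<12n$ and $j\in[n]$. Their subset sums are exactly the forms in $x_1,\dots,x_n$ with integer coefficients in $[0,Q^{12})$. With one more variable $z$, we set
\[
T^e(I)=\sum_{i\in I}\bigl(2^iz+e\,\ell_i\bigr)\qquad\text{for } e\in\{-1,0,1\}\text{ and } I\subseteq[B].
\]

\begin{definition}[The Formula $\Phi_n$]
The variables are $z\prec x_1\prec\dots\prec x_n\prec b_1\prec\dots\prec b_B\prec w$ and, for each $e\in\{-1,0,1\}$, a chain $w\prec y^e_{B-1}\prec\dots\prec y^e_1$. The three chains may be interleaved arbitrarily. We write $y^e_0=0$ and $y^e_B=w$. For every $i\in[B]$, the formula $\Phi_n$ has the six clauses
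\begin{align*}
&b_i\le0\ \vee\ y^e_i-y^e_{i-1}\ge 2^iz+e\,\ell_i, &&b_i\ge1\ \vee\ y^e_i-y^e_{i-1}\ge0 \qquad(e=\pm1),\\
&b_i\le0\ \vee\ y^0_i-y^0_{i-1}\le 2^iz-1, &&b_i\ge1\ \vee\ y^0_i-y^0_{i-1}\le-1.
\end{align*}
We call the variables greater than $x_n$ the \emph{upper} variables.
\end{definition}

The formula is unsatisfiable. The signs of the $b_i$ select a set $I=\{i\mid b_i>0\}$, and with it the form $r=\sum_{i\in I}\ell_i$. The three chains then require $w\ge T^0(I)+r$, $w\ge T^0(I)-r$ and $w\le T^0(I)-B$.

\begin{theorem}[Lower Bound]\label{thm:main}
Every ordered refutation of $\Phi_n$ has length at least $2^{2^n-1}$.
\end{theorem}

Since $N=O(n^2)$, the methods of Section~\ref{sec:prelim} have $2^{2^{\Omega(\sqrt N)}}$ conflicts on $\Phi_n$. For the rest of this section, we assume an ordered refutation of length less than $2^{Q-1}$ and derive a contradiction. By Lemma~\ref{lem:contract}, we may assume that it consists of elimination steps only.

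For $k\in[n]$, let $\Cl_k$ be the set of conclusions that contain only the variables $z,x_1,\dots,x_k$ and were obtained by a step for a variable greater than $x_k$. Every clause of $\Phi_n$ contains an upper variable, so every premise of a step for $x_k$ is an FM lemma or belongs to $\Cl_k$. We also use the numbers
\[
L_k=\tfrac12\,Q^{10\cdot2^{n-k}},\qquad U_k=Q^{10\cdot2^{n-k}+2},\qquad H_k=\tfrac12\,Q^{13\cdot2^{n-k}}.
\]
As $Q\ge4$, whenever the indices lie in $[n]$ they satisfy
\begin{equation}\label{eq:params}
L_k=2L_{k+1}^2,\quad H_k=2H_{k+1}^2,\quad U_{k+1}=Q\sqrt{U_k},\quad 2U_k\le H_k,\quad 6H_{k+1}^3<L_{k-1}.
\end{equation}

\subsection{The Basis}

We first determine which terms are available to a refutation.

\begin{lemma}\label{lem:basis}
Let $f$ be a term of the basis of $\Phi_n$.
\begin{enumerate}
\item If $f$ contains an upper variable, then $\bar f$ is a multiple of some $b_i$ or of one of the forms
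\begin{align*}
A^e_i(I)&=y^e_i-T^e(I) &&(i\in[B],\ I\subseteq[i]),\\
G^e_i(J)&=y^e_{i+1}-y^e_i-T^e(J) &&(i\in[B-1],\ J\subseteq\{i+1\}).
\end{align*}
\item If $f$ has the main variable $x_k$, then $\bar f=cz+a$ for a rational $c$ and a form $a$ in $x_1,\dots,x_k$ of height at most $H_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms of $\Phi_n$ are as in (1). Both $A^e_i(I)$ and $G^e_i(J)$ have the main variable $y^e_i$, and their sum is $A^e_{i+1}(I\cup J)$. Every other way of cancelling the main variable of two listed forms gives a multiple of some $T^e(I)-T^{e'}(I')$, possibly zero. This proves (1).

In such a difference, the $x_j$ have integer coefficients of absolute value less than $2U_n\le H_n\le H_k$. Every other basis term with main variable $x_k$ arises from two basis terms with a main variable $x_j$, $j>k$. By downward induction and Lemma~\ref{lem:height}, its form $a$ has height at most $2H_j^2=H_{j-1}\le H_k$.
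\end{proof}

\subsection{Forced Constraints}

We evaluate forms under assignments with values in $\R+\R\eps$, ordered lexicographically, so that $\eps$ is a positive infinitesimal. For $p\in\R^k$, let $\alpha_p$ be the assignment $z\mapsto1$, $x_j\mapsto\eps p_j$. The form $cz+a$ then has the value $c+\eps\,a(p)$, which is zero if and only if $c=0$ and $a(p)=0$.

\begin{definition}
A clause in $z,x_1,\dots,x_k$ \emph{touches} $p\in\R^k$ if $\alpha_p(\bar f)\le0$ for the term $f$ of each of its literals. It \emph{mentions} a form $r$ if one of these $\bar f$ is a nonzero multiple of $r$. A form in $x_1,\dots,x_k$ is \emph{$k$-forced} if its coefficients are nonnegative and its height lies in $[L_k,U_k)$.
\end{definition}

Our aim is to show that a clause of $\Cl_k$ touching a suitable point mentions every $k$-forced form vanishing there. For this we use truth assignments which need not come from any real point.

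An \emph{orientation} $\sigma$ of a set of nonzero forms gives each of them a sign. Positive multiples of a form get the same sign as that form, and negative multiples get the opposite sign. It makes a literal with term $f$ true if and only if $\sigma(\bar f)=+$. This is a propositional truth assignment, so it falsifies the head of some premise of any elimination step on whose heads it is defined. We say that $\sigma$ \emph{agrees} with an assignment $\alpha$ if $\sigma(h)$ is the sign of $\alpha(h)$ whenever $\alpha(h)\neq0$.

\begin{lemma}\label{lem:orient}
Let $\sigma$ agree with $\alpha$ and falsify the head of an FM lemma for $f$ and $g$. Then $\bar f+\bar g$ is not the zero form, and either $\alpha(\bar f+\bar g)>0$ or $\alpha(\bar f)=\alpha(\bar g)=0$.
\end{lemma}
\begin{proof}
We have $\sigma(\bar f)=\sigma(\bar g)=+$. Hence $\bar g\neq-\bar f$, and both $\alpha(\bar f)$ and $\alpha(\bar g)$ are nonnegative.
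\end{proof}

We begin with the clauses that result from eliminating the upper variables.

\begin{lemma}\label{lem:base}
Let $r$ be $n$-forced and let $p\in\R^n$ with $r(p)=0$. Then every clause of $\Cl_n$ that touches $p$ mentions $r$.
\end{lemma}
\begin{proof}
After scaling, $r$ has integer coefficients in $[0,Q^{12})$, so $r=\sum_{i\in R}\ell_i$ for some $R\subseteq[B]$. Extend $\alpha_p$ to an assignment $\alpha$ by setting $\alpha(b_i)=1$ for $i\in R$, $\alpha(b_i)=-1$ for $i\notin R$, and
\[
\alpha(y^e_i)=\alpha_p\bigl(T^e(R\cap[i])\bigr).
\]
The three values this gives for $w$ coincide because $r(p)=0$.

Different subsets of $[B]$ give different coefficients of $z$. Therefore the forms of Lemma~\ref{lem:basis}(1) that vanish under $\alpha$ are exactly
\[
A^e_i:=A^e_i(R\cap[i])\qquad\text{and}\qquad G^e_i:=G^e_i(R\cap\{i+1\}).
\]
No two of them are proportional; for the three forms $A^e_B$ this holds because $r\neq0$. Let $\sigma$ be the orientation of the forms of Lemma~\ref{lem:basis}(1) that agrees with $\alpha$ and gives $A^e_i$ and $G^e_i$ the sign $+$ if $e=\pm1$, and the sign $-$ if $e=0$.

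Call a literal with term $f$ \emph{good} if one of the following holds:
\begin{itemize}
\item it contains an upper variable and is true under $\sigma$;
\item it contains no upper variable, and $\alpha(\bar f)>0$ or $\bar f$ is a nonzero multiple of $r$.
\end{itemize}
Every clause of $\Phi_n$ has a good literal. Indeed, if $\sigma$ falsifies its literal on $b_i$, then the linear part of its other literal vanishes under $\alpha$ and has received the sign $+$.

Every FM lemma for basis terms $f,g$ with an upper main variable $v$ has a good literal as well. This is clear if $\sigma$ satisfies its head. Otherwise Lemma~\ref{lem:orient} applies. If $\alpha(\bar f+\bar g)>0$, then the resolvent is good. If $\alpha(\bar f)=\alpha(\bar g)=0$, then $v$ is not one of the $b_i$, and two cases remain.
\begin{itemize}
\item Let $v=y^e_i$ with $i<B$. Then $\{\bar f,\bar g\}=\{A^e_i,G^e_i\}$ if $e=\pm1$, and $\{\bar f,\bar g\}=\{-A^0_i,-G^0_i\}$ if $e=0$. The sum is $A^e_{i+1}$ or $-A^0_{i+1}$, respectively, so the resolvent is true under $\sigma$.
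\item Let $v=w$. Then $\bar f+\bar g$ is a nonzero difference of two forms $A^e_B=w-T^0(R)-e\,r$, and hence a nonzero multiple of $r$.
\end{itemize}

In an elimination step for an upper variable, $\sigma$ falsifies the head of some premise. A good literal of that premise must lie in its tail and thus in the conclusion. By induction, the conclusions of all these steps have a good literal. A clause of $\Cl_n$ contains no upper variable, so if it touches $p$, the linear part of its good literal is a nonzero multiple of $r$.
\end{proof}

\subsection{Passing Constraints to the Next Variable}

Next, we represent every $k$-forced form as the common resolvent of many $(k+1)$-forced forms, by splitting its coefficients into two digits.

\begin{example}
In base $10$, the form $r=37x_1+52x_2$ has the digits $u=3x_1+5x_2$ and $u'=7x_1+2x_2$. The forms
\[
7x_1+2x_2+10x_3,\qquad 10x_1+7x_2+9x_3,\qquad 13x_1+12x_2+8x_3
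\]
equal $r+(10-j)(x_3-u)$ for $j=0,1,2$. Eliminating $x_3$ from any two of them gives a multiple of $r$.
\end{example}

A solver could try to avoid $r$ by comparing these forms indirectly, through other basis terms that vanish at the same point. The following notion will exclude this.

\begin{definition}
For $2\le k\le n$ and $p\in\R^k$, let $V(p)$ be the rational span of the forms in $x_1,\dots,x_k$ of height at most $H_k$ that vanish at $p$. We call $p$ \emph{rigid} if every nonzero form in $V(p)$ without $x_k$ has height at least $L_{k-1}$.
\end{definition}

\begin{lemma}\label{lem:lift}
Let $2\le k<n$, let $r$ be $k$-forced and let $p\in\R^k$ be rigid with $r(p)=0$. Then $p$ has an extension $p'\in\R^{k+1}$ such that
\begin{enumerate}
\item there are $Q-1$ pairwise non-proportional $(k+1)$-forced forms which contain $x_{k+1}$ and vanish at $p'$, and
\item every form in $V(p')$ without $x_{k+1}$ is a multiple of $r$. In particular, $p'$ is rigid.
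\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=\sqrt{U_k}$, which is an integer greater than $Q$. After scaling, $r$ has integer coefficients in $[0,\beta^2)$. Write $r=\beta u+u'$, where $u$ and $u'$ have integer coefficients in $[0,\beta)$. Let $p'=(p,u(p))$ and
\[
h_j\ =\ r+(\beta-j)(x_{k+1}-u)\ =\ u'+ju+(\beta-j)\,x_{k+1}\qquad(0\le j<Q).
\]

(1) The $h_j$ contain $x_{k+1}$ and vanish at $p'$. Any two of them span the same plane as $r$ and $x_{k+1}-u$. Their coefficients are nonnegative integers less than $Q\beta=U_{k+1}$. If two of them had height less than $L_{k+1}$, then by Lemma~\ref{lem:height} the height of $r$ would be less than $2L_{k+1}^2=L_k$. So all but at most one of them are $(k+1)$-forced.

(2) It suffices to show that $V(p')$ is spanned by $h_0$ and $h_1$. Otherwise, there is a form $h$ vanishing at $p'$ such that $h_0,h_1,h$ are linearly independent and all three have integer coefficients of absolute value at most $H_{k+1}$.

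Let $W$ be the space of those linear combinations of $h_0,h_1,h$ that do not contain $x_{k+1}$. It is spanned by one combination of $h_0$ with $h_1$ and one of $h_0$ with $h$. Both vanish at $p$, and by Lemma~\ref{lem:height} both have height at most $2H_{k+1}^2=H_k$. Hence $W\subseteq V(p)$.

Now consider the $2\times3$ matrix of the coefficients of $x_k$ and $x_{k+1}$ in $h_0,h_1,h$. By Cramer's rule, its kernel contains a nonzero integer vector whose entries have absolute value at most $2H_{k+1}^2$. The corresponding combination of $h_0,h_1,h$ is a nonzero form in $W$ without $x_k$. Its height is at most $6H_{k+1}^3$, which is less than $L_{k-1}$ by \eqref{eq:params}. This contradicts the rigidity of $p$.
\end{proof}

The argument for (2) exploits that two rounds of FM can raise heights to the fourth power, while eliminating two variables from three forms raises them only to the third. We now use the assumption that the refutation is short.

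\begin{lemma}\label{lem:forced}
Let $2\le k\le n$, let $r$ be $k$-forced and let $p\in\R^k$ be rigid with $r(p)=0$. Then every clause of $\Cl_k$ that touches $p$ mentions $r$.
\end{lemma}
\begin{proof}
We use downward induction on $k$. The case $k=n$ is Lemma~\ref{lem:base}. Let $k<n$, let $C\in\Cl_k$ touch $p$, and take $p'$ and the $Q-1$ forms from Lemma~\ref{lem:lift}. By the induction hypothesis, every clause of $\Cl_{k+1}$ that touches $p'$ mentions all of these forms. The clause $C$ touches $p'$ and does not contain $x_{k+1}$, so it is not in $\Cl_{k+1}$. It is therefore the conclusion of an elimination step for $x_{k+1}$. Let $\Gamma$ be the premises of this step. Their tails are contained in $C$, so they touch $p'$.

We choose a random orientation $\sigma$ of the linear parts occurring in the heads of $\Gamma$. It agrees with $\alpha_{p'}$, and each class of proportional forms vanishing under $\alpha_{p'}$ is oriented by an independent fair coin.

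Let $D\in\Gamma\cap\Cl_{k+1}$. If $D$ does not touch $p'$, then its head has a literal whose linear part is positive under $\alpha_{p'}$, and $\sigma$ satisfies this literal. If $D$ touches $p'$, then its head mentions $Q-1$ pairwise non-proportional forms vanishing under $\alpha_{p'}$, so $\sigma$ falsifies the head with probability at most $2^{-(Q-1)}$. Since $|\Cl_{k+1}|<2^{Q-1}$, some $\sigma$ satisfies the heads of all clauses in $\Gamma\cap\Cl_{k+1}$.

This $\sigma$ must falsify the head of an FM lemma in $\Gamma$, say for $f$ and $g$. By Lemma~\ref{lem:orient}, $\bar f+\bar g\neq0$, so the resolvent is not constant and belongs to $C$. As $C$ touches $p'$, the same lemma gives $\alpha_{p'}(\bar f)=\alpha_{p'}(\bar g)=0$. Thus $\bar f$ and $\bar g$ do not contain $z$ and vanish at $p'$, and by Lemma~\ref{lem:basis}(2) they lie in $V(p')$. By Lemma~\ref{lem:lift}(2), $\bar f+\bar g$ is a nonzero multiple of $r$.
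\end{proof}

It remains to count the clauses when only $z$, $x_1$ and $x_2$ are left.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty clause belongs to $\Cl_2$ or is derived from $\Cl_2$ and FM lemmas. Hence $\Cl_2$ is unsatisfiable over $\R$.

Every $q\in\R^2$ is touched by a clause of $\Cl_2$. To see this, consider the assignments $(z,x_1,x_2)=(M^2,Mq_1,Mq_2)$ for $M=1,2,\dots$. Some clause of $\Cl_2$ is false under infinitely many of them. Each of its terms $cz+a+a_0$ satisfies $cM^2+a(q)M+a_0\le0$ for arbitrarily large $M$, which implies $c+\eps\,a(q)\le0$.

For each integer $i\in[L_2,U_2)$, let $q_i=(-1,i+\frac12)$. Suppose that a clause $C\in\Cl_2$ touches both $q_i$ and $q_j$, where $i<j$. Then it also touches their convex combination $p=(-1,j)$. The form $r=jx_1+x_2$ is $2$-forced and vanishes at $p$. The point $p$ is rigid, because no nonzero multiple of $x_1$ vanishes there. By Lemma~\ref{lem:forced}, $C$ mentions $r$. But $r(q_i)<0<r(q_j)$, so every nonzero multiple of $r$ is positive at one of the two points, and $C$ cannot touch both.

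Consequently $|\Cl_2|\ge U_2-L_2\ge Q^{10\cdot2^{n-2}}\ge2^Q$. This contradicts the assumed length of less than $2^{Q-1}$.
\end{proof}

\section{Other Variable Orders and Conjunctions}\label{sec:variants}

\subsection{Formulas That Are Hard for Every Order}

Theorem~\ref{thm:main} prescribes the variable order. To remove this dependence, we let the formula choose which variable plays which role.

\begin{definition}[The Formula $\Psi_n$]
Let $X$ be the set of the $N$ variables of $\Phi_n$. The formula $\Psi_n$ has variables $t_1,\dots,t_N$ and \emph{selectors} $s_{v,i}$ for $v\in X$ and $i\in[N]$. It contains the clause $\bigvee_{i\in[N]}s_{v,i}\ge1$ for each $v\in X$. For each clause $C$ of $\Phi_n$, with variable set $X_C$, and each map $\rho:X_C\to[N]$, it also contains
\[
C^\rho\ \vee\ \bigvee_{v\in X_C}s_{v,\rho(v)}\le0,
\]
where $C^\rho$ results from $C$ by replacing each $v$ with $t_{\rho(v)}$.
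\end{definition}

Since $|X_C|\le5$, the size of $\Psi_n$ is polynomial in $n$. It is unsatisfiable: from a solution, we would obtain a solution of $\Phi_n$ by giving each $v$ the value of some $t_i$ with $s_{v,i}\ge1$.

We call an elimination step \emph{local} if each of its FM lemmas combines multiples of terms of those premises that are input clauses or earlier conclusions. For example, a step is local if it compares the bounds in the conflicting clauses with a designated tightest one, in the manner of FMplex.

\begin{theorem}[Arbitrary Orders]\label{thm:orders}
Fix any total order on the variables of $\Psi_n$.
\begin{enumerate}
\item Every refutation of $\Psi_n$ by the shadow rule has at least $2^{2^n-1}$ inferences.
\item If the selectors precede $t_1,\dots,t_N$, then every refutation of $\Psi_n$ by local elimination steps has length at least $2^{2^n-1}$.
\end{enumerate}
\end{theorem}
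\begin{proof}
Let $\pi:X\to[N]$ be the bijection for which $v\mapsto t_{\pi(v)}$ preserves the order, and identify $v$ with $t_{\pi(v)}$. Give $s_{v,i}$ the value $1$ if $i=\pi(v)$ and $0$ otherwise. Call a clause \emph{alive} if none of its selector literals becomes true. The alive clauses of $\Psi_n$ are the clauses of $\Phi_n$, extended by selector literals.

(1) For every alive clause $C$ of the refutation, we derive a clause $C^*\subseteq C$ from $\Phi_n$, using at most one application of the shadow rule per original inference. For input clauses, we drop the selector literals. Now consider an alive conclusion of premises $C,D$ with main variable $v$.

If $v$ is a selector, then $C^+=\{v\ge1\}$ and $D^-=\{v\le0\}$. One of these two literals is false. The corresponding premise is alive, and its starred clause is contained in the conclusion.

If $v$ is not a selector, then both premises are alive. If $C^*\cap C^+=\emptyset$, we take $C^*$, and if $D^*\cap D^-=\emptyset$, we take $D^*$. Otherwise we apply the shadow rule to $C^*$ and $D^*$. In each case, the result is contained in the conclusion.

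The empty clause is alive, so we obtain an ordered refutation of $\Phi_n$, and Theorem~\ref{thm:main} applies.

(2) Consider the input clauses and the conclusions of steps for $t_1,\dots,t_N$. Those among them that contain only selectors are jointly unsatisfiable, since the refutation derives the empty clause from them. So one of them is false under the chosen values, and it is not an input clause. No selector literal was removed in its derivation, so this derivation uses only alive clauses of $\Psi_n$. By locality and induction, all its FM lemmas are for terms of the basis of $\Phi_n$. Deleting the selector literals gives an ordered refutation of $\Phi_n$, and Theorem~\ref{thm:main} applies again.
\end{proof}

\subsection{Conjunctions}

The lower bound needs disjunctions. For conjunctions, there is always a short ordered refutation, and a simple choice of samples avoids the second exponential.

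We consider conflict resolution with \emph{midpoint samples}. If the constraints with main variable $v$ leave a nonempty interval under the values of the smaller variables, then $v$ is set to its midpoint and the search proceeds to the next variable. Otherwise, the resolvent of any conflicting pair is learned. The search then returns to the main variable of the resolvent, or stops if the resolvent is constant.

\begin{theorem}[Conjunctions]\label{thm:conj}
Let $\Phi$ be a conjunction of weak constraints in $v_1\prec\dots\prec v_N$.
\begin{enumerate}
\item If $\Phi$ is unsatisfiable, then it has an ordered refutation of length at most $N(N+1)/2$.
\item Suppose that all coefficients and constants are integers of absolute value at most $2^\tau$, where $\tau\ge1$, and that $\Phi$ contains a constant lower and upper bound for each variable. Then conflict resolution with midpoint samples has at most $2^{O(N^2)}\tau^N$ conflicts.
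\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Helly's theorem, an unsatisfiable finite set of linear constraints in $k-1$ variables has an unsatisfiable subset with at most $k$ elements. We eliminate $v_N,\dots,v_1$ by FM, and after eliminating $v_k$ we keep only such a subset. Each resolvent that we keep costs one elimination step.

(2) As in Lemma~\ref{lem:height}, every learned constraint can be written with integers of absolute value at most $H$, where $2H=2^{(\tau+1)2^N}$. Let the values of $v_1,\dots,v_{k-1}$ have the common denominator $\Delta$. Then the endpoints of the interval for $v_k$ have a common denominator $aa'\Delta$ with positive integers $a,a'\le H$, and the midpoint has the denominator $2aa'\Delta$. By induction we can take $\Delta\le(2H^2)^{k-1}$. An interval of positive length thus has length at least $(2H^2)^{-N}$.

Every interval has length at most $2^{\tau+1}$. While $v_1,\dots,v_{k-1}$ stay assigned, each return to $v_k$ adds a bound that excludes the last midpoint. This at least halves the interval, and it empties an interval consisting of one point. So $v_k$ takes at most $m=O(N2^N\tau)$ values during this time. There are at most $Nm^N$ assignments in total, and at most $N$ conflicts in a row.
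\end{proof}

\section{Relation to Other Methods}\label{sec:related}

\subsection{FMplex and Lazy SMT Solving}

FMplex decides a conjunction of $m$ constraints in $N$ variables by constructing $O(Nm^{N+1})$ rows \cite{FMplex}. Calling it on each of the $2^B$ Boolean cases of $\Phi_n$ costs $2^{O(n^2\log n)}$ steps. The saving of FMplex depends on keeping its cases apart until all variables are eliminated. An ordered refutation instead has to merge all cases of a variable before it turns to the next one. Theorem~\ref{thm:main} shows that using the comparisons of FMplex inside the explanations does not compensate for this.

Lazy SMT solving without new constraints has singly exponential lower bounds of its own \cite{HHK15}. The \emph{diamond} formulas \cite{SSB02} are a standard example in favour of sample-based methods \cite{MKS09,Mon16}, and the chains in $\Phi_n$ are modelled on them.

\subsection{Quantifier Elimination and Cylindrical Decomposition}

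Weispfenning \cite{Wei88} and Davenport and Heintz \cite{DH88} proved doubly exponential lower bounds for the elimination of alternating quantifiers. The result closest to ours is due to Brown and Davenport \cite{BD07}. They showed that cylindrical decompositions can be doubly exponential even for linear polynomials, and they constructed inputs that are hard for every variable order. Theorem~\ref{thm:orders} is in the spirit of the latter construction.

These bounds concern a formula or a decomposition that has to be output. A satisfiability solver has no such obligation. It may use overlapping cells, and Example~\ref{ex:pencil} shows that propositional reasoning lets it ignore crossings which a cylindrical decomposition must respect. This is why our proof needs exponentially many constraints through each crossing, together with the control over the basis given by Lemma~\ref{lem:lift}.

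\subsection{Proof Complexity and MCSAT}

In propositional logic, ordered resolution is weaker than general resolution \cite{Goe92}, but its refutations are at most singly exponential. Lower bounds for ordered refutations can be obtained from the CNF size of interpolants, as in \cite{SLVG26}. Semantic arguments of this kind cannot give Theorem~\ref{thm:main}, because every projection of a quantifier-free LRA formula has a CNF of singly exponential size. Satisfying all wide clauses of a short proof by a random assignment, as in Lemma~\ref{lem:forced}, is a standard technique \cite{BP96}.

The proof systems behind lazy SMT solving and MCSAT \cite{MJ13} are studied in \cite{RKG18,KAG19}, with unrestricted resolution and theory lemmas. Once arbitrary new constraints are allowed, $\Phi_n$ has a refutation with $O(B)$ steps in such a system. For $d_i=y^1_i+y^{-1}_i-2y^0_i$, both cases of $b_i$ give $d_i\ge d_{i-1}+2$, while $d_0=d_B=0$.

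Our bound therefore does not apply to MCSAT in full generality, which may decide or propagate constraints on several unassigned variables and resolve them out of order. Even for propositional solvers, ordered decisions alone do not force ordered proofs \cite{MPR19}. The bound also does not cover dynamic variable orders, constraints outside the basis, or the removal of redundant literals from learned clauses by linear programming.

\section{Conclusion}\label{sec:conclusion}

We showed that sample-based solving with a static order and FM explanations needs doubly exponentially many conflicts on some LRA formulas, whatever heuristics it uses for values, Boolean decisions, learning and restarts. On these formulas it is exponentially slower than enumerating all Boolean cases. On bounded conjunctions, midpoint samples make it singly exponential, like FMplex.

Three questions remain open. The first is whether $\sqrt N$ can be replaced by $N$ in the lower bound. The second is whether one formula can be hard under all orders for unrestricted ordered refutations; for NLSAT, we have proved the bound only for a prescribed order. The third is whether removing redundant literals from learned clauses guarantees a singly exponential bound, since our proof relies on clauses that carry many such literals.

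\end{document}
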